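# Pure Exploitation Under Moral Hazard: A Short Proof of Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who cannot see effort can still learn a good contract from noisy signals. For the multitasking principal–agent problem, the main learning theorem of Zuo (2024) states that a greedy algorithm based on the generalized method of moments (GMM) has regret $\widetilde O(d/\lambda_0^2)$. Here $d$ is the number of tasks and $\lambda_0$ measures the diversity of the agents. We give a short, self-contained proof, consisting of one deterministic inequality and one tail bound. Both hold for every sample size, so the argument needs no minimum epoch length.

## 1 INTRODUCTION

Contracts reward measured performance, while the principal's benefit comes from hidden effort. Learning the value of each task is therefore a regression problem with errors in the covariates. Zuo (2024) observed that when effort is measured twice, one measurement is an instrument for the other. If the agents also differ enough in their abilities, the principal can post the contract suggested by her latest estimate and never explore. The resulting regret bound, Theorem 2 of that paper, is the subject of this work.

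The original proof, which is the only one we know, bounds the estimation error by a ratio. It uses three concentration arguments:

1. the matrix Chernoff inequality (Tropp, 2012), for the Gram matrix of the hidden efforts;
2. entrywise concentration, for the noise in the denominator;
3. a vector martingale inequality, for the numerator.

The first two each require the epoch to be sufficiently long.

### 1.1 Contributions

We treat the whole estimating equation as one $d\times(d+1)$ matrix. The estimate gives a null vector of this matrix, and the true parameter gives a null vector of its mean. The contract error is then controlled by the distance between the two matrices (Lemma 1). A scalar Chernoff bound and a net control that distance (Lemma 2). The only outside result we use is the size of a net on the sphere.

Since feasible contracts are bounded, only small deviations matter, and the resulting estimate holds for every sample size. The regret bound follows by summing it over epochs.

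We keep Zuo's estimator and epoch schedule, and make one convention explicit. The model requires contracts to lie in a bounded set $\mathcal B$, but the original pseudocode does not say what to do with an infeasible or undefined estimate. We post the nearest feasible contract in the first case and a default contract in the second. Appendix B shows that the theorem is false if infeasible estimates are posted unchanged.

### 1.2 Related Work

**Contract Theory and Greedy Learning.** The multitasking model goes back to Holmström and Milgrom (1991). The learning problem, the algorithm and both theorems below are due to Zuo (2024). Diversity also replaces exploration in linear bandits (Kannan et al., 2018; Bastani et al., 2021).

**Instrumental Regression.** Instruments are a classical remedy for measurement error (Fuller, 2009). Finite-sample analyses include Della Vecchia and Basu (2023) in the online setting and Xia et al. (2024) in the offline setting. The heavy tails behind Appendix B are well known; see Davidson and MacKinnon (2007).

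**Perturbed Linear Systems.** The work closest to ours in method is that of Ávila Pires and Szepesvári (2012). They analyze penalized solutions of noisy linear systems by separating a deterministic error bound from the concentration of the coefficients, and we follow this division. Lemma 1 is the textbook perturbation bound for a linear system (Higham, 2002, Chapter 7), truncated at the diameter of $\mathcal B$. Lemma 2 is the usual Bernstein and net argument (Vershynin, 2018, Chapters 2 and 4). Neither technique is new. Our contribution is to show that, applied once to the augmented matrix, they give the whole regret theorem.

## 2 THE MULTITASKING MODEL

**Agent's Response.** An agent chooses an effort $a\in\mathbb R_+^d$ at cost $c(a)$. The cost is strictly increasing, strictly convex, continuously differentiable, and homogeneous of a known degree $k>1$. Offered a linear contract $\beta\in\mathbb R_+^d$, he chooses
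$$a(\beta)=\arg\max_a\ \langle\beta,a\rangle-c(a).$$

**Principal's Utility.** Effort $a$ is worth $\langle\theta^*,a\rangle$ to the principal, where $\theta^*\in\mathbb R_+^d$ is unknown. Her utility is $u(\beta)=\langle\theta^*-\beta,a(\beta)\rangle$. The feasible set $\mathcal B\subset\mathbb R_+^d$ contains $\beta^*:=\theta^*/k$, and its elements have norm at most $R$. We take $\mathcal B$ closed, so that nearest points exist.

**Interaction.** In round $t$ the principal posts $\beta_t$. An agent, whose cost is drawn from a distribution $\mathcal D$ independently of the past, responds with a hidden effort $a_t$. The principal observes two signals $x_t,\tilde x_t\in\mathbb R^d$ and a benefit $y_t\in\mathbb R$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb E_t$ for expectation given everything before round $t$. A random vector $\xi$ is *$\sigma$-subgaussian* if $\mathbb E e^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Such a vector has mean zero. We work under Zuo's assumptions.

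**Assumption 1** (Repeated observations). Given the past and $a_t$, each of $x_t-a_t$, $\tilde x_t-a_t$ and $y_t-\langle\theta^*,a_t\rangle$ is $\sigma_0$-subgaussian, and $x_t$ is independent of $\tilde x_t$. The second signal is a valid instrument:
$$\mathbb E_t\big[\tilde x_t\,(y_t-\langle\theta^*,x_t\rangle)\big]=0.$$

The last identity is the moment condition that Zuo reads from the causal diagram of the model.

**Assumption 2** (Bounded and diverse agents). For every $\beta\in\mathcal B$, every agent has $\|a(\beta)\|^2\le K_0$, and
$$M(\beta):=\mathbb E_{\mathcal D}\big[a(\beta)a(\beta)^\top\big]\succeq\lambda_0 I,\qquad \lambda_0>0.$$

Taking traces gives
$$d\lambda_0\le K_0. \tag{1}$$

As in Zuo (2024), regret is
$$\mathtt{Reg}=\sum_{t=1}^T\|\beta_t-\beta^*\|^2 .$$
It bounds the cumulative utility loss, up to a constant, whenever the loss per round is at most quadratic in $\|\beta_t-\beta^*\|$. Asymptotic notation treats $k,R,K_0,\sigma_0$ as constants. For explicit bounds we set
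$$L=1+kR,\qquad s=32(K_0+\sigma_0^2),\qquad A=\Big(\frac{24Ls}{k\lambda_0}\Big)^2 .$$
Note that $L\ge\max\{1,\|\theta^*\|\}$ and $A=O(1/\lambda_0^2)$.

## 3 UNIFORMITY OF THE OPTIMAL CONTRACT

For completeness, we recall why $\beta^*$ is the right target. The argument is Zuo's, with scaling and the definition of a best response in place of the gradient conditions.

**Theorem 1** (Zuo, 2024). *For every agent, $\beta^*=\theta^*/k$ maximizes $u$.*

*Proof.* Let $a=a(\beta)$. The function $\rho\mapsto\rho\langle\beta,a\rangle-\rho^kc(a)$ on $\rho>0$ is maximized at $\rho=1$, so $\langle\beta,a\rangle=kc(a)$. Hence
$$u(\beta)=k\big[\langle\beta^*,a(\beta)\rangle-c(a(\beta))\big].$$
By the definition of $a(\beta^*)$, the bracket is largest at $\beta=\beta^*$. ∎

## 4 LEARNING WITH REPEATED OBSERVATIONS AND DIVERSITY

### 4.1 Offline Setting

Given $n$ rounds of data, the GMM estimator is
$$\hat\theta=\Big(\sum_{t=1}^n\tilde x_tx_t^\top\Big)^{-1}\sum_{t=1}^n\tilde x_ty_t .$$
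The *estimated contract* $\hat\beta$ is a point of $\mathcal B$ nearest to $\hat\theta/k$. If the inverse does not exist, $\hat\beta$ is a fixed point of $\mathcal B$.

Suppose the same contract $\beta\in\mathcal B$ was posted in all $n$ rounds, and let $M=M(\beta)$. Append the benefit to the first signal by setting $w_t=(x_t,\,y_t/L)\in\mathbb R^{d+1}$. Assumption 1 gives $\mathbb E_t[\tilde x_tx_t^\top]=M$ and $\mathbb E_t[\tilde x_ty_t]=M\theta^*$. Define
$$S=\frac1n\sum_{t=1}^n\tilde x_tw_t^\top,\qquad \bar S=\mathbb E_t[\tilde x_tw_t^\top]=\big[\,M\ \ \ M\theta^*/L\,\big],\qquad Z=S-\bar S .$$

**Lemma 1.** *For every realization of the data,*
$$\|\hat\beta-\beta^*\|\le\frac{6L}{k\lambda_0}\min\{\|Z\|,\lambda_0\}.$$

*Proof.* If $\|Z\|\ge\lambda_0/3$, the claim follows from $\|\hat\beta-\beta^*\|\le2R\le2L/k$.

Suppose $\|Z\|<\lambda_0/3$. The left $d\times d$ block of $S$ is within $\lambda_0/3$ of $M\succeq\lambda_0I$, so $\hat\theta$ exists. By the definition of $\hat\theta$, the vector $v=(\hat\theta,-L)$ satisfies $Sv=0$. Thus
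$$M(\hat\theta-\theta^*)=\bar Sv=-Zv .$$
Let $r=\|\hat\theta-\theta^*\|$. Since $\|v\|\le r+2L$, we have
$$\lambda_0r\le\|Z\|(r+2L)\le\lambda_0r/3+2L\|Z\|,$$
so $r\le3L\|Z\|/\lambda_0$. Both $\beta^*$ and the nearest point $\hat\beta$ lie within $r/k$ of $\hat\theta/k$. Therefore $\|\hat\beta-\beta^*\|\le2r/k$, which gives the claim. ∎

**Lemma 2.** *For $n\ge1$ and $0<z\le s$,*
$$\Pr\big[\|Z\|>z\big]\le\exp\Big(7d-\frac{nz^2}{16s^2}\Big).$$

*Proof.* We use the two elementary facts in Appendix A. Fix unit vectors $p\in\mathbb R^d$ and $q\in\mathbb R^{d+1}$, and let $V_t=\langle p,\tilde x_t\rangle\langle q,w_t\rangle/s$.

Given the past and $a_t$, each of the two inner products has the form $\mu+\xi$, where $|\mu|\le2\sqrt{K_0}$ and $\xi$ is $2\sigma_0$-subgaussian. For $\langle q,w_t\rangle$, this holds because $L\ge\max\{1,\|\theta^*\|\}$ and, by Cauchy–Schwarz, a sum of two $\sigma_0$-subgaussian variables is $2\sigma_0$-subgaussian. Since $(\mu+\xi)^2/s\le\frac14+\xi^2/(16\sigma_0^2)$, Fact 1 gives
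$$\mathbb E_t\,e^{(\mu+\xi)^2/s}\le e^{1/4}\sqrt2<2 .$$
The inequality $|bb'|\le(b^2+b'^2)/2$ and convexity now give $\mathbb E_te^{|V_t|}\le2$.

For $0\le\eta\le1$, the exponential series shows that $e^{\eta V}\le1+\eta V+\eta^2(e^{|V|}-1)$. Hence
$$\mathbb E_te^{\eta V_t}\le 1+\eta\,\mathbb E_tV_t+\eta^2\le e^{\eta\mathbb E_tV_t+\eta^2}.$$
We have $\sum_t(V_t-\mathbb E_tV_t)=n\,p^\top Zq/s$. Successive conditioning and Markov's inequality, with $\eta=z/(4s)$, therefore give
$$\Pr\big[p^\top Zq>z/2\big]\le e^{n\eta^2-\eta nz/(2s)}=e^{-nz^2/(16s^2)} .$$
Take a union bound over the at most $e^{7d}$ pairs $(p,q)$ of Fact 2. ∎

**Proposition 1.** *For every $n\ge1$ and $h\ge0$, with probability at least $1-e^{-h}$,*
$$n\,\|\hat\beta-\beta^*\|^2\le A\,(7d+h).$$

*Proof.* Let $z=4s\sqrt{(7d+h)/n}$. By Lemma 1 it suffices that $\min\{\|Z\|,\lambda_0\}\le z$. If $z>s$, this always holds, because $\lambda_0\le K_0\le s$. If $z\le s$, it holds with probability at least $1-e^{-h}$ by Lemma 2. ∎

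### 4.2 Online Setting

**Algorithm 1** (Pure exploitation; Zuo, 2024). Let $\delta=T^{-2}$, or any other fixed negative power of $T$, and set
$$N=\Big\lceil\frac{\max\{8K_0\ln(d/\delta),\ 4\sigma_0^2d^2\ln(d^2/\delta)\}}{\lambda_0}\Big\rceil,\qquad n_e=\max\{d2^e,N\}.$$

1. In epoch $0$, post each of the $d$ standard basis vectors once.
2. In epoch $e=1,2,\dots$, compute the estimated contract $\hat\beta_e$ from the data of epoch $e-1$, and post it for $n_e$ rounds.
3. Stop after $T$ rounds in total.

**Theorem 2.** *With probability at least $1-1/T$, Algorithm 1 has regret $\widetilde O(d/\lambda_0^2)$. Explicitly, for $T>d$ and $m=\lceil\log_2(T/d)\rceil$,*
$$\mathtt{Reg}\le d(1+R)^2+4R^2(2d+N)+2Am\big(7d+\ln(mT)\big)=O\Big(\frac{(d+\log T)\log T}{\lambda_0^2}\Big).$$
*For $T\le d$, only the first term is needed.*

*Proof.* Epoch $0$ costs at most $d(1+R)^2$, which settles the case $T\le d$. Epoch $1$ costs at most $4R^2(2d+N)$. No epoch after $m$ is reached.

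Consider an epoch $e\ge2$ that is reached. Epoch $e-1$ uses a single contract in $\mathcal B$, determined by the history before it. Conditionally on that history, apply Proposition 1 with $h=\ln(mT)$. Since $n_e\le2n_{e-1}$, with probability at least $1-1/(mT)$ epoch $e$ costs at most
$$2n_{e-1}\|\hat\beta_e-\beta^*\|^2\le2A\big(7d+\ln(mT)\big).$$
A union bound over the epochs gives the explicit inequality.

Finally, (1) gives $d^2/\lambda_0\le K_0d/\lambda_0^2$ and $d\le K_0^2d/\lambda_0^2$. The first two terms are therefore $O(d\log T/\lambda_0^2)$. ∎

**Remark 1** (Short epochs). The proof uses no lower bound on $N$, so plain doubling ($N=0$) works equally well. It also covers epochs that the original argument leaves untreated. The singular value estimate in Zuo (2024) needs $n_e\ge16\sigma_0^2d^2\ln(d^2/\delta)/\lambda_0^2$, which the schedule does not guarantee. Charging a constant per round until that length is reached would give only $\widetilde O(d^2/\lambda_0^2)$.

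**Remark 2** (A single logarithm). The last union bound can be improved. For $e\ge2$, let $H_e=\max\{0,\ n_{e-1}\|\hat\beta_e-\beta^*\|^2/A-7d\}$. Given the history before epoch $e-1$, Proposition 1 says that $\Pr[H_e>h]\le e^{-h}$, and so $\mathbb E\exp(H_e/2)\le2$. Successive conditioning and Markov's inequality give $\sum_eH_e\le2m\ln2+2\ln T$ with probability at least $1-1/T$. On this event, $\mathtt{Reg}=O(d\log T/\lambda_0^2)$.

## 5 CONCLUSION

The regret bound for pure exploitation rests on one estimate: after $n$ rounds under any feasible contract, the next contract has squared error $\widetilde O(d/(n\lambda_0^2))$, however small $n$ is. This estimate follows from the deviation of a single augmented moment matrix. Diversity enters only through the mean of that matrix, so the empirical Gram matrix of the hidden efforts needs no separate analysis.

# Supplementary Materials

## A CONCENTRATION TOOLS

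Both facts are standard.

**Fact 1.** *A scalar $\sigma$-subgaussian variable $\xi$ satisfies $\mathbb Ee^{\xi^2/(4\sigma^2)}\le\sqrt2$.*

*Proof.* For an independent standard normal $g$,
$$\mathbb Ee^{\xi^2/(4\sigma^2)}=\mathbb Ee^{g\xi/(\sqrt2\sigma)}\le\mathbb Ee^{g^2/4}=\sqrt2 .\qquad∎$$

**Fact 2.** *There is a set of at most $e^{7d}$ pairs of unit vectors $(p,q)$ such that every $d\times(d+1)$ matrix $Z$ satisfies $\|Z\|\le2\max_{(p,q)}p^\top Zq$.*

*Proof.* By comparison of volumes, the unit sphere of $\mathbb R^j$ has a $1/4$-net of at most $9^j$ points (Vershynin, 2018, Corollary 4.2.13). Taking $j=d$ and $j=d+1$ gives at most $9^{2d+1}\le e^{7d}$ pairs. Choose unit vectors with $p^\top Zq=\|Z\|$. Moving each in turn to its nearest net point lowers this value by at most $\|Z\|/4$ each time. ∎

## B THE FEASIBILITY CONSTRAINT IS NECESSARY

Take $d=1$, $c(a)=a^2/2$, $\theta^*=2$ and $\mathcal B=[1/2,2]$, so that $k=2$, $a(\beta)=\beta$ and $\beta^*=1$. Let $\tilde x_t=a_t$, $y_t=2a_t$ and $x_t=a_t+g_t$, where the $g_t$ are independent standard normals. The assumptions hold with $\sigma_0=1$, $K_0=4$ and $\lambda_0=1/4$.

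Epoch $0$ posts the contract $1$ and yields $\hat\theta/k=1/x_1$. The density of $x_1$ exceeds $1/5$ on $(0,1)$. For $T\ge25$, the event $0<x_1<T^{-1/2}$ therefore has probability greater than $1/(5\sqrt T)\ge1/T$. On this event, posting $\hat\theta/k$ even once costs at least $(\sqrt T-1)^2$. An algorithm that ignores $\mathcal B$ thus has regret $\Omega(T)$ with probability greater than $1/T$.
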